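\documentclass[10pt]{amsart}
\usepackage{amsmath,mathrsfs,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\pp}{\mathsf{p}}

\title{Moments of the Hermitian Jacobi process with arbitrary matrices in place of the projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deleaval and Demni computed $\E\tr[(AYBY^{\star})^n]$ when $Y$ is a unitary Brownian motion and $A,B$ are nested projections. We compute it in every fixed size $d$ and for every $n$, when $A,B$ are arbitrary deterministic complex matrices and $Y$ is any random unitary matrix whose law is invariant under conjugation. The result is a finite sum over pairs of hooks. Its terms are Taylor coefficients of four explicit rational functions of six variables, with hypergeometric weights, and the number of summations depends neither on $n$ nor on $d$. For the Brownian motion, the moments can therefore be computed with a number of arithmetic operations polynomial in $n$ and $d$. The proof transfers the Casimir operators of the unitary group to the supergroup $GL(2|2)$, then to $GL(2)\times GL(2)$.
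\end{abstract}

\maketitle

\section{Reminder and motivation}
Let $(Y_t)_{t\geq0}$ be the Brownian motion on the unitary group $\mathcal U(d)$, normalized by
\begin{equation*}
dY_t=iY_t\,dH_t-\tfrac12Y_t\,dt,\qquad Y_0=I_d,
\end{equation*}
where $H_t$ is a Hermitian Brownian matrix with entries of variance $t/d$. Let $P_m$ and $Q_p$ be the projections on the first $m$ and the first $p$ coordinates, and put $q=d-p$. The Hermitian Jacobi process $J_t$ of \cite{Dou} is the $m\times m$ upper-left corner of $Y_tQ_pY_t^{\star}$ (it is written $J_{t/d}$ in \cite{DD}). Its moments are the special case $A=P_m$, $B=Q_p$, $Y=Y_t$ of
\begin{equation}\label{Mom}
\E\tr[(AYBY^{\star})^n].
\end{equation}

Deleaval and Demni \cite[Theorem 1]{DD} evaluated this special case for $p\wedge q\geq m>n$. Their formula is a sum over three nested hooks which involves $m\times m$ determinants of Beta functions. Demni, Hamdi and Souissi \cite{DHS} removed the condition $m>n$ and obtained a sum of ratios of Gamma functions over two hooks, and Demni and Hamdi \cite{DH} found the large size limit of that sum. These works start from the transition density of the eigenvalues of $J_t$. They thus rely on a special feature of two projections, namely that the eigenvalues form a diffusion on their own.

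For general $A$ and $B$, the pair $(A,Y_tBY_t^{\star})$ is the matrix model of Voiculescu's liberation process \cite{Voi} and of the $t$-freeness of Benaych-Georges and L\'evy \cite{BGL}. When $Y$ is a quantum evolution, \eqref{Mom} is an out-of-time-order correlator of order $n$ (see \cite{VW}). At finite size one can expand \eqref{Mom} with the Weingarten calculus \cite{CS} or, in the Brownian case, with Dahlqvist's integration formulas \cite{Dah}. These expansions run over permutations or matchings, so that their length grows at least like $n!$. We know of no earlier formula with a fixed number of summations for general $A$ and $B$, even for the Brownian motion.

We prove such a formula here, assuming only that the law of $Y$ is invariant under unitary conjugation. Some notation is needed. Let $e_{ij}$ be the $2\times2$ matrix units, and let $2\times2$ matrices act on $\C^{2d}=\C^2\otimes\C^d$ through the first factor. For $2\times 2$ matrices $x,y,e$, set
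\begin{gather*}
\sA=\begin{pmatrix}I_d&A\end{pmatrix},\qquad \sB=\begin{pmatrix}I_d\\B\end{pmatrix},\qquad M_x=\sA x\sB,\qquad R_x=\sB M_x^{-1}\sA,\\
U(e)=R_x\,e\,(I_{2d}-yR_y),\qquad V(e)=(I_{2d}-R_xx)\,e\,R_y,
\end{gather*}
and write $U_{ij}=U(e_{ij})$, $V_{ij}=V(e_{ij})$. With $(f_1,f_2,f_3,f_4)=(e_{11},e_{21},e_{12},e_{22})$, define an alternating $4$-linear form on $2d\times2d$ matrices by
\begin{equation*}
\mathcal D(T_1,T_2,T_3,T_4)=\sum_{\pi\in S_4}\sgn(\pi)\,[s_1s_2s_3s_4]\det\Bigl(I_{2d}+\sum_{i=1}^4s_iT_if_{\pi(i)}\Bigr),
\end{equation*}
where brackets extract a coefficient. Four rational functions $\mathcal K_{\sigma\rho}$ are then defined by
\begin{equation}\label{Kernel}
\sum_{\sigma,\rho\in\{0,1\}}u^{\sigma}v^{\rho}\,\mathcal K_{\sigma\rho}(x,y)=\frac{\det M_x}{\det M_y}\;\mathcal D\bigl(V_{22},\,U_{12}-vV_{12},\,uU_{21}-V_{21},\,U_{22}\bigr).
\end{equation}
We expand them at the origin of the coordinates
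\begin{equation}\label{Coord}
x=\begin{pmatrix}1&x_2\\x_1&x_1x_2+x_0\end{pmatrix},\qquad y=\begin{pmatrix}1&y_2\\y_1&y_1y_2+y_0\end{pmatrix},
\end{equation}
in which $M_x=(I_d+x_1A)(I_d+x_2B)+x_0AB$, and we put
\begin{equation*}
\kappa_{\sigma\rho}(k,j;k',j')=\bigl[x_0^k(x_1x_2)^j\,y_0^{k'}(y_1y_2)^{j'}\bigr]\mathcal K_{\sigma\rho}.
\end{equation*}
With $(\cdot)_i$ the rising factorial, the weights are
\begin{equation*}
w_N(i,h)=\frac{(-1)^{i+h}\,[(i+h)!]^2}{i!\,h!\,(N+2)_i\,(-N)_h},\qquad\text{except that }w_N(i,h)=0\text{ when }0\leq N<h.
\end{equation*}
Finally, let $\mathcal H_n$ be the set of pairs of hooks $(\lambda,\mu)$ whose weights and lengths satisfy $1\leq|\lambda|=|\mu|\leq n$ and $l(\lambda)+l(\mu)\leq d$. We denote by $\chi_{\lambda,\mu}$ the irreducible character of $\mathcal U(d)$ with highest weight $[\lambda,\mu]=(\lambda_1,\lambda_2,\dots,0,\dots,-\mu_2,-\mu_1)$, and we attach to such a pair the integers
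\begin{equation}\label{Param}
\begin{gathered}
a=l(\lambda)-1,\qquad b=\lambda_1-1,\qquad N=d-l(\lambda)-l(\mu),\qquad N'=-d-\lambda_1-\mu_1,\\
K_{\lambda,\mu}=|\lambda|\,(d+\lambda_1-l(\mu))>0.
\end{gathered}
\end{equation}

\begin{teo}\label{Main}
Let $d,n\geq1$, let $A,B$ be deterministic complex $d\times d$ matrices, and let $Y$ be a random element of $\mathcal U(d)$ whose law is invariant under conjugation. Then
\begin{equation}\label{Formula}
\E\tr[(AYBY^{\star})^n]=\sum_{\substack{\alpha\ \mathrm{hook}\\|\alpha|=n,\ l(\alpha)\leq d}}(-1)^{l(\alpha)-1}\frac{s_\alpha(A)s_\alpha(B)}{s_\alpha(1^d)}+\sum_{(\lambda,\mu)\in\mathcal H_n}\frac{\E\,\chi_{\lambda,\mu}(Y)}{\chi_{\lambda,\mu}(I_d)}\;c_n^{\lambda,\mu},
\end{equation}
where $s_\alpha$ is the Schur polynomial in the eigenvalues and
\begin{equation}\label{Coeff}
c_n^{\lambda,\mu}=\frac{(-1)^{n-1}}{K_{\lambda,\mu}^2}\sum_{\substack{\sigma,\rho\in\{0,1\}\\\sigma-\rho=\lambda_1-\mu_1}}\ \sum_{\substack{h,h'\geq0\\h+h'=n-|\lambda|-\sigma-\rho}}\ \sum_{i=0}^{a}\sum_{i'=0}^{b}w_N(i,h)\,w_{N'}(i',h')\,\kappa_{\sigma\rho}(a-i,i+h;\,b-i',i'+h').
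\end{equation}
In particular, $c_n^{\lambda,\mu}=0$ if $|\lambda_1-\mu_1|\geq2$. For the Brownian motion, $\E\,\chi_{\lambda,\mu}(Y_t)/\chi_{\lambda,\mu}(I_d)=e^{-K_{\lambda,\mu}t/d}$.
\end{teo}

For $\lambda=\mu$, the rates $K_{\lambda,\mu}$ are those of \cite{DD}. The pairs with $\lambda\neq\mu$ do not contribute for two projections, but they do in general (see the remark after Lemma \ref{Hooks}). The theorem also applies to conjugation-invariant L\'evy processes started at $I_d$, and to $Y=e^{itH}$ with $H$ a unitarily invariant Hermitian matrix. For the Brownian motion it has the following consequence.

\begin{cor}\label{Poly}
Each of the quantities below is a linear combination of $1$ and of the functions $e^{-tk(1+l/d)}$, with integers $1\leq k\leq n$ and $|l|<k$. The coefficients can be computed from the data with a number of arithmetic operations polynomial in $n$ and $d$.
\begin{enumerate}
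\item $\E\tr[(AY_tBY_t^{\star})^n]$ and $\E\tr[(A+Y_tBY_t^{\star})^n]$, for all deterministic $A,B$.
\item The entries of the matrix $\E[J_t^n]$, for all $1\leq m,p\leq d$ and any deterministic starting point of the unitary Brownian motion.
\end{enumerate}
\end{cor}

In the setting of \cite{DD}, the function \eqref{Kernel} is elementary and we get the next corollary. It is a triple sum of the same kind as the one in \cite{DHS}, and we include it to show how Theorem \ref{Main} contains the earlier case.

\begin{cor}\label{Jac}
Let $1\leq m\leq p<d$ and $Y_0=I_d$. With $\alpha$ ranging as in \eqref{Formula} and $a,b,h,h'\geq0$,
\begin{multline*}
\E\tr[(I_m-J_t)^n]=\sum_{\alpha}(-1)^{l(\alpha)-1}\frac{s_\alpha(1^m)s_\alpha(1^q)}{s_\alpha(1^d)}-mq\sum_{\substack{a+b+h+h'=n-1\\a+h<m\wedge q}}\frac{e^{-(a+b+1)(d+b-a)t/d}}{(a+b+1)(d+b-a)}\\
\times\frac{(1-m)_{a+h}(1-q)_{a+h}}{a!\,h!\,(d-2a)_a(2a+2-d)_h}\;\frac{(1+m)_{b+h'}(1+q)_{b+h'}}{b!\,h'!\,(-d-2b)_b(d+2b+2)_{h'}}.
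\end{multline*}
\end{cor}

All our results concern a fixed size. The sums alternate in sign, and we do not extract their large $d$ limit.

The expansion of power sums in hooks is used as in \cite{DD}. The idea of treating ratios of characteristic polynomials by Howe duality \cite{Howe} with a Lie superalgebra is taken from Conrey, Farmer and Zirnbauer \cite{CFZ}, who averaged such ratios for a Haar unitary matrix. Our transform $\mathscr I$ below is an odd analogue of Harish-Chandra's constant term. It is modelled on Kac's theory of typical representations \cite{Kac} and on the adjoint action of the top odd element used by Gorelik \cite{Gor}. Here it serves to recover every nontrivial Fourier component of $Y\mapsto\tr[(AYBY^{\star})^n]$, which is not a class function.

Section 2 collects what we need about $GL(2|2)$ and establishes two properties of $\mathscr I$. Theorem \ref{Main} is proved in Section 3, and the corollaries in Section 4.

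\section{The supergroup $GL(2|2)$ and its Casimir operators}
\subsection{Supermatrices}
We refer to \cite{Ber} for the basic notions. A supermatrix $g=\left(\begin{smallmatrix}x&\beta\\\gamma&y\end{smallmatrix}\right)$ has commuting entries in $x,y$ and anticommuting entries in $\beta,\gamma$. Its supertrace and Berezinian are
\begin{equation*}
\str g=\tr x-\tr y,\qquad\Ber g=\det(x-\beta y^{-1}\gamma)/\det y.
\end{equation*}
The Berezinian is multiplicative, and the identity $\log\Ber=\str\log$ gives
\begin{equation}\label{BerId}
\Ber(1+ST)=\Ber(1+TS),\qquad\Ber(1+S)=\sum_{j\geq0}\str(\mathrm{Alt}_j\,S^{\otimes j}).
\end{equation}
Here $\mathrm{Alt}_j=\frac1{j!}\sum_{\pi\in S_j}\sgn(\pi)\pi$, and permutations act on tensors with the usual sign rule.

From now on the four blocks of $g$ are $2\times2$. Let $\mathcal O$ be the algebra of polynomials in the entries of $\beta,\gamma$ with coefficients holomorphic near $(x,y)=(I_2,I_2)$. A differential operator on $\mathcal O$, possibly followed by the restriction to $\beta=\gamma=0$, is determined by its action on polynomials in $g$.

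These polynomials are described by a theorem of Sergeev \cite{Ser} and Berele and Regev \cite{BR}. It states that
\begin{equation*}
(\C^{2|2})^{\otimes k}=\bigoplus_{|\nu|=k,\ \nu_3\leq2}L_\nu\otimes S^\nu,
\end{equation*}
where $S^\nu$ is the irreducible $S_k$-module and $L_\nu$ is an irreducible $GL(2|2)$-module whose restriction to $GL(2)\times GL(2)$ has character
\begin{equation}\label{Restr}
\sum_{\upsilon\subseteq\nu}s_\upsilon(x)\,s_{\nu'/\upsilon'}(y).
\end{equation}
The primes in \eqref{Restr} denote conjugate partitions. In particular, the matrix coefficients of the $L_\nu$ span the polynomials in $g$.

\subsection{Casimir operators}
We use the following form of the special symmetrization of \cite{OO}. Let $c$ be central in $\C[S_j]$ and let $F\in\mathcal O$. The Taylor term of degree $j$ of $X\mapsto F(g(1+X))$ can be written $\str(T(g)X^{\otimes j})$, and $T(g)$ is unique once averaged under conjugation by $S_j$. We may therefore define a differential operator by
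\begin{equation*}
D_cF(g)=\str(T(g)\,c).
\end{equation*}
Expanding $(1+X)^{\otimes k}$ shows that $D_c\,g^{\otimes k}=g^{\otimes k}\sum_Ic_I$, where $I$ runs over the $j$-element subsets of $\{1,\dots,k\}$ and $c_I$ is the copy of $c$ acting on the factors in $I$. The sum $\sum_Ic_I$ is central in $\C[S_k]$. If $\phi_c(\nu)$ denotes its eigenvalue on $S^\nu$, then $D_c$ multiplies the matrix coefficients of $L_\nu$ by $\phi_c(\nu)$. It follows that any polynomial relation between the functions $\phi_c$ holds between the operators $D_c$.

By a theorem of Kerov and Olshanski (\cite{KO}, see also \cite[Sections 1 and 4]{IO}), the linear span of all the $\phi_c$ is the unital algebra generated by the functions
\begin{equation}\label{Power}
\pp_r(\nu)=\sum_{i\geq1}\Bigl[(\nu_i-i+\tfrac12)^r-(-i+\tfrac12)^r\Bigr]=\sum_{i:\,\nu_i\geq i}\Bigl[(\nu_i-i+\tfrac12)^r-(-\nu'_i+i-\tfrac12)^r\Bigr],\qquad r\geq1.
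\end{equation}
Let $Z_r$ be the linear combination of the $D_c$ whose eigenvalues are $\pp_r(\nu)$.

The same construction with $\C^d$ in place of $\C^{2|2}$ gives bi-invariant operators $D_c^Y$ and $Z_r^Y$ acting on functions of $Y\in GL(d)$. The eigenvalue of a bi-invariant operator is polynomial in the highest weight. Hence, for every highest weight $\tau\in\mathbb Z^d$, the operator $Z^Y_r$ multiplies the matrix coefficients of $\tau$ by $\pp_r(\tau)$, defined by the first sum in \eqref{Power} restricted to $i\leq d$. The numbers $\pp_r(\tau)$, $r\geq1$, determine $\tau$.

On the even side, let $\mathcal N_x=\sum x_{ij}\partial/\partial x_{ij}$ and
\begin{equation}\label{Delta}
\Delta_x=\tfrac14\mathcal N_x(\mathcal N_x+2)-\det(x)\Bigl(\frac{\partial^2}{\partial x_{11}\partial x_{22}}-\frac{\partial^2}{\partial x_{12}\partial x_{21}}\Bigr).
\end{equation}
This is the Casimir operator of $SL(2)$. It commutes with multiplication by $\det x$. It multiplies the matrix coefficients of highest weight $(m_1,m_2)$ by $\omega_{m_1-m_2}$, where $\omega_M=M(M+2)/4$. Introduce symbols $\xi_1,\xi_2,\eta_1,\eta_2$ subject to
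\begin{equation}\label{Roots}
\xi_1+\xi_2=\mathcal N_x+2,\quad(\xi_1-\xi_2)^2=4\Delta_x+1,\quad\eta_1+\eta_2=-\mathcal N_y-2,\quad(\eta_1-\eta_2)^2=4\Delta_y+1.
\end{equation}
Then $Z_r^0=\xi_1^r+\xi_2^r-\eta_1^r-\eta_2^r$ is a polynomial in the commuting operators $\mathcal N_x,\Delta_x,\mathcal N_y,\Delta_y$.

\subsection{Integrating out the odd variables}
Take eight anticommuting variables and write
\begin{equation*}
\theta=\begin{pmatrix}\theta_1&\theta_2\\\theta_3&\theta_4\end{pmatrix},\qquad\gamma=\begin{pmatrix}\gamma_1&\gamma_3\\\gamma_2&\gamma_4\end{pmatrix}=\sum_i\gamma_if_i,\qquad n_\theta=\begin{pmatrix}I_2&\theta\\0&I_2\end{pmatrix},\qquad\Gamma=\begin{pmatrix}0&0\\\gamma&0\end{pmatrix}.
\end{equation*}
Let $\int$ denote the coefficient of $\prod_{i=1}^4\theta_i\gamma_i$. Since $\prod_i\theta_i\gamma_{\pi(i)}=\sgn(\pi)\prod_i\theta_i\gamma_i$, we have
\begin{equation}\label{DInt}
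\mathcal D(T_1,T_2,T_3,T_4)=\int\det\Bigl(I_{2d}+\sum_i\theta_iT_i\gamma\Bigr).
\end{equation}
For $2\times2$ matrices $L,L'$, the substitution $\gamma\mapsto L'\gamma L$ then gives
\begin{equation}\label{DCov}
\mathcal D(LT_1L',\dots,LT_4L')=(\det L\det L')^2\,\mathcal D(T_1,\dots,T_4).
\end{equation}
For $F\in\mathcal O$, define
\begin{equation*}
\mathscr IF(x,y)=\int F\left(n_\theta\begin{pmatrix}x&0\\\gamma&y\end{pmatrix}n_{-\theta}\right).
\end{equation*}
By Taylor's formula, $\mathscr I$ is a differential operator followed by the restriction to $\beta=\gamma=0$.

\begin{pro}\label{Transform}
Let $F\in\mathcal O$.
\begin{enumerate}
\item $\mathscr IZ_rF=Z_r^0\mathscr IF$ for all $r\geq1$.
\item If $Z_1F=0$, then $\mathscr IF(I_2,I_2)=\frac14(Z_2^2F)(1)$.
\end{enumerate}
\end{pro}

{\it Proof}: (1) It suffices to treat a matrix coefficient $F$ of some $L_\nu$. The coefficient of $\theta_1\theta_2\theta_3\theta_4$ in $F(n_\theta gn_{-\theta})$ is again a matrix coefficient of $L_\nu$. Moreover,
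\begin{equation*}
\begin{pmatrix}x&0\\\gamma&y\end{pmatrix}=\begin{pmatrix}I_2&0\\\gamma x^{-1}&I_2\end{pmatrix}\diag(x,y).
\end{equation*}
Thus $\mathscr IF$ is $(\det x)^{-2}$ times a matrix coefficient of $\Theta\,L_\nu(\diag(x,y))$, where $\Theta$ is the coefficient of $\gamma_1\gamma_2\gamma_3\gamma_4$ in $L_\nu(1+\Gamma)$.

The operator $\Theta$ lowers by four the grading of $L_\nu$ by the degree in $x$. The nonzero terms of \eqref{Restr} have $l(\upsilon)\leq2$ and $\nu_i-2\leq\upsilon_i\leq\nu_i$. Hence $\Theta=0$ if $\nu_2<2$, and both sides of (1) vanish. If $\nu_2\geq2$, then $\Theta$ kills all the summands except the one with $\upsilon=(\nu_1,\nu_2)$, which is the module $(\nu_1,\nu_2)\otimes(\nu_1'-2,\nu_2'-2)$. So $\mathscr IF$ is a matrix coefficient of $(\nu_1-2,\nu_2-2)\otimes(\nu'_1-2,\nu'_2-2)$. On it, \eqref{Roots} holds with $\xi_i=\nu_i-i+\frac12$ and $\eta_i=-\nu_i'+i-\frac12$. By the second expression in \eqref{Power}, $Z_r^0$ multiplies it by $\pp_r(\nu)$, as required.

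(2) We have $\mathscr IF(I_2,I_2)=\int F(1+X)$ with $X=n_\theta\Gamma n_{-\theta}$. As $X$ is linear in $\gamma$, only the quartic Taylor term of $F$ contributes. We claim that
\begin{equation}\label{Claim}
\mathscr IF(I_2,I_2)=D_cF(1),\qquad c=\sum_{\pi\in S_4}\chi^{(2,2)}(\pi)\,\pi,
\end{equation}
where $\chi^{(2,2)}$ is the character of $S^{(2,2)}$. It is enough to check this for $F(1+X)=e^{\str(\Xi X)}$ with $\Xi$ a generic supermatrix. The right-hand side is then the Schur function $s_{(2,2)}$ evaluated at the power sums $\str(\Xi^r)$.

Both sides are polynomial in $\Xi$. Both are unchanged when $\Xi$ is conjugated by some $n_\vartheta$, the left one because $\int$ is invariant under translations of $\theta$. The upper-right block of $n_{-\vartheta}\Xi n_\vartheta$ is
\begin{equation*}
\Xi_{12}+\Xi_{11}\vartheta-\vartheta\Xi_{22}-\vartheta\Xi_{21}\vartheta.
\end{equation*}
For generic $\Xi$ the map $\vartheta\mapsto\Xi_{11}\vartheta-\vartheta\Xi_{22}$ is invertible, so we can make this block vanish by an iteration which stops by nilpotency. We may thus assume $\Xi_{12}=0$. Then
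\begin{equation*}
\str(\Xi X)=\tr\bigl[(\Xi_{11}\theta-\theta\Xi_{22}-\theta\Xi_{21}\theta)\gamma\bigr].
\end{equation*}
The term quadratic in $\theta$ does not contribute, since four factors are needed and the total degree in $\theta$ is four. Therefore $\int e^{\str(\Xi X)}$ is the determinant of $\theta\mapsto\Xi_{11}\theta-\theta\Xi_{22}$. This is the product of the four differences between an eigenvalue of $\Xi_{11}$ and an eigenvalue of $\Xi_{22}$. By the factorization of rectangular Schur functions \cite[I.3, Example 23]{MD}, it equals $s_{(2,2)}$ at the power sums $\tr\Xi_{11}^r-\tr\Xi_{22}^r=\str(\Xi^r)$. This proves \eqref{Claim}.

Let $C_2,C_3,C_{2,2}$ be the class sums of transpositions, $3$-cycles and double transpositions in $S_k$. The character $\chi^{(2,2)}$ equals $2$ on the identity and on double transpositions, $-1$ on $3$-cycles and $0$ elsewhere. Since $C_2^2=\binom k2+3C_3+2C_{2,2}$, we get
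\begin{equation*}
\sum_Ic_I=2\binom k4+2C_{2,2}-(k-3)C_3=C_2^2-kC_3+2\binom k4-\binom k2.
\end{equation*}
On $S^\nu$ we have $k=\pp_1(\nu)$ and $C_2=\pp_2(\nu)/2$. Hence $D_c=\frac14Z_2^2+Z'Z_1$ for some polynomial $Z'$ in the $Z_r$, and (2) follows. $\hfill\blacksquare$

\section{Proof of Theorem \ref{Main}}
\subsection{Partitions}
Write $\varphi(Y)=\tr[(AYBY^{\star})^n]=\sum_\tau\varphi_\tau(Y)$, where $\varphi_\tau$ is a matrix coefficient of the irreducible representation $E_\tau$ of $\mathcal U(d)$ with highest weight $\tau$. The first lemma plays the part of \cite[Lemma 1]{DD}.

\begin{lem}\label{Hooks}
The constant $\varphi_0$ is the first sum in \eqref{Formula}. Every other $\varphi_\tau$ vanishes unless $\tau=[\lambda,\mu]$ with $(\lambda,\mu)\in\mathcal H_n$.
\end{lem}

{\it Proof}: The $n$-th power sum equals $\sum_\alpha(-1)^{l(\alpha)-1}s_\alpha$, the sum being over hooks of weight $n$ \cite{MD}. For $l(\alpha)\leq d$, the function
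\begin{equation*}
s_\alpha(AYBY^{\star})=\tr\bigl[E_\alpha(A)E_\alpha(Y)E_\alpha(B)E_\alpha(Y)^{-1}\bigr]
\end{equation*}
is a matrix coefficient of $E_\alpha\otimes E_\alpha^*$. By Schur's lemma, its Haar average is $s_\alpha(A)s_\alpha(B)/s_\alpha(1^d)$. A highest weight $\tau$ of $E_\alpha\otimes E_\alpha^*$ is the sum of $\alpha$ and of a weight of $E_\alpha^*$, so $\sum\tau_i=0$ and $\tau_i\leq\alpha_i$. As the module is self-dual, we also have $-\tau_{d+1-i}\leq\alpha_i$. Hence $\tau=[\lambda,\mu]$ with $\lambda,\mu\subseteq\alpha$ and $|\lambda|=|\mu|$. $\hfill\blacksquare$

By invariance and Schur's lemma, $\E[E_\tau(Y)]$ is a scalar matrix, so that
\begin{equation*}
\E\,\varphi_{[\lambda,\mu]}(Y)=\frac{\E\,\chi_{\lambda,\mu}(Y)}{\chi_{\lambda,\mu}(I_d)}\,\varphi_{[\lambda,\mu]}(I_d).
\end{equation*}
To prove \eqref{Formula}, it remains to show that $\varphi_{[\lambda,\mu]}(I_d)=c_n^{\lambda,\mu}$.

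\begin{rem}
As $A$ varies, the families $(E_\alpha(A))_\alpha$ span $\bigoplus_\alpha\mathrm{End}(E_\alpha)$. So $\varphi_\tau(I_d)$ is a nonzero polynomial in $(A,B)$ as soon as $\tau$ occurs in one of the modules $E_\alpha\otimes E_\alpha^*$. For $d=n=3$, the weight $[(2),(1,1)]=(2,-1,-1)$ occurs for $\alpha=(2,1)$. Pairs with $\lambda\neq\mu$ are therefore needed.
\end{rem}

\subsection{A ratio of characteristic polynomials}
Let $\sB_\varepsilon$ be the matrix $\sB$ with $(1+\varepsilon)B$ in place of $B$, and let $M^\varepsilon_x,R_x^\varepsilon$ be the corresponding versions of $M_x,R_x$. For small $A$ and $B$, set
\begin{equation*}
\mathbf A=\diag(\sA,\sA),\qquad\mathbf B=\diag(\sB_\varepsilon,\sB),\qquad F(g,Y)=\Ber\bigl(\mathbf A\,(g\otimes Y)\,\mathbf B\bigr).
\end{equation*}
Since $\Ber\diag(Y,Y)=1$, this function depends on $Y$ only through $YBY^{-1}$, and
\begin{equation*}
F(1,Y)=\frac{\det(I_d+(1+\varepsilon)AYBY^{-1})}{\det(I_d+AYBY^{-1})}.
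\end{equation*}
Let $F_n$ be the part of $\partial_\varepsilon F|_{\varepsilon=0}$ which is homogeneous of degree $n$ in $A$ and of degree $n$ in $B$. It is defined for all $A,B$. By the definition of $\Ber$, it is a polynomial in $y_{11}^{-1}$ and in the entries of $g$ and of $YBY^{-1}$. Furthermore,
\begin{equation}\label{AtOne}
F_n(1,Y)=(-1)^{n-1}\varphi(Y).
\end{equation}

\begin{lem}\label{Dual}
For all $r\geq1$, we have $Z_rF=(-1)^{r-1}Z_r^YF$.
\end{lem}

{\it Proof}: Put $G=g\otimes Y$ and $\Pi=\mathbf B(\mathbf AG\mathbf B)^{-1}\mathbf AG$. By \eqref{BerId},
\begin{equation*}
\Ber(\mathbf AG(1+W)\mathbf B)=F\,\Ber(1+\Pi W)=F\sum_{j\geq0}\str(\Pi^{\otimes j}W^{\otimes j}\mathrm{Alt}_j).
\end{equation*}
Take first $W=X\otimes I_d$, then $W=1\otimes X$. For $c$ central in $\C[S_j]$, this gives
\begin{equation*}
D_cF=F\str\bigl(\Pi^{\otimes j}(c\otimes1)\mathrm{Alt}_j\bigr),\qquad D_c^YF=F\str\bigl(\Pi^{\otimes j}(1\otimes c)\mathrm{Alt}_j\bigr),
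\end{equation*}
the supertraces being taken on $(\C^{2|2})^{\otimes j}\otimes(\C^d)^{\otimes j}$. Now $(\pi\otimes1)\mathrm{Alt}_j=\sgn(\pi)(1\otimes\pi^{-1})\mathrm{Alt}_j$, and $c$ is invariant under $\pi\mapsto\pi^{-1}$. Thus $D_cF=D^Y_{\bar c}F$, where $\bar c$ is $c$ twisted by the sign character. The lemma follows because $\phi_{\bar c}(\nu)=\phi_c(\nu')$ and, by \eqref{Power}, $\pp_r(\nu')=(-1)^{r-1}\pp_r(\nu)$. $\hfill\blacksquare$

\begin{lem}\label{Ker}
The following hold.
\begin{enumerate}
\item $\partial_\varepsilon\,\mathscr IF(\cdot,I_d)|_{\varepsilon=0}=\sum_{\sigma,\rho}\mathcal K_{\sigma\rho}$.
\item $\mathcal K_{\sigma\rho}$ is homogeneous of degree $d-2-\sigma+\rho$ in $x$ and of degree $-d-2+\sigma-\rho$ in $y$.
\item $\kappa_{\sigma\rho}(k,j;k',j')$ is homogeneous of degree $k+j+k'+j'+1+\sigma+\rho$ in $A$, and of the same degree in $B$.
\end{enumerate}
\end{lem}

{\it Proof}: (1) Put $\mathbf A'=\mathbf An_\theta$, $\mathbf B'=n_{-\theta}\mathbf B$ and
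\begin{equation*}
\mathbf M=\mathbf A'\diag(x,y)\mathbf B'=\begin{pmatrix}M_x^\varepsilon&\sA(\theta y-x\theta)\sB\\0&M_y\end{pmatrix}.
\end{equation*}
The integrand defining $\mathscr IF$ is $\Ber(\mathbf M+\mathbf A'\Gamma\mathbf B')=\Ber(\mathbf M)\Ber(1+\mathbf B'\mathbf M^{-1}\mathbf A'\Gamma)$. The upper-right block of $\mathbf B'\mathbf M^{-1}\mathbf A'$ is
\begin{equation*}
\mathcal S(\theta)=R_x^\varepsilon\theta-R^\varepsilon_x(\theta y-x\theta)R_y-\theta R_y=R_x^\varepsilon\,\theta\,(I_{2d}-yR_y)-(I_{2d}-R_x^\varepsilon x)\,\theta\,R_y.
\end{equation*}
Hence $1+\mathbf B'\mathbf M^{-1}\mathbf A'\Gamma$ is block lower triangular, with diagonal blocks $I_{2d}+\mathcal S(\theta)\gamma$ and $I_{2d}$. By \eqref{DInt},
\begin{equation*}
\mathscr IF(\cdot,I_d)=\frac{\det M_x^\varepsilon}{\det M_y}\,\mathcal D\bigl(\mathcal S(e_{11}),\mathcal S(e_{12}),\mathcal S(e_{21}),\mathcal S(e_{22})\bigr).
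\end{equation*}
Since $\mathcal D$ is alternating, we may replace $\mathcal S(e_{11})$ by $\mathcal S(I_2)$. The identities $\sA(I_{2d}-yR_y)=0$, $(I_{2d}-R_x^\varepsilon x)\sB_\varepsilon=0$ and $\sB=\sB_\varepsilon-\varepsilon e_{22}\sB$ give
\begin{equation*}
\mathcal S(I_2)=\varepsilon\,(I_{2d}-R_x^\varepsilon x)\,e_{22}\,R_y.
\end{equation*}
The derivative at $\varepsilon=0$ is therefore
\begin{equation*}
\frac{\det M_x}{\det M_y}\,\mathcal D(V_{22},U_{12}-V_{12},U_{21}-V_{21},U_{22}-V_{22}).
\end{equation*}
The last $V_{22}$ may be dropped, which leaves \eqref{Kernel} at $u=v=1$.

(2) The matrices $U(e)$ and $V(e)$ have bidegrees $(-1,0)$ and $(0,-1)$ in $(x,y)$. In $\mathcal K_{\sigma\rho}$ there are $2+\sigma-\rho$ arguments of the first kind and $2-\sigma+\rho$ of the second.

(3) Replacing $(A,B)$ by $(zA,z'B)$ changes $(\sA,\sB)$ into $(\sA D,D'\sB)$, where $D=\diag(1,z)$ and $D'=\diag(1,z')$. It changes $U(e)$ into $D'U(DeD^{-1})D$ and $V(e)$ into $D'V(D'^{-1}eD')D$, both evaluated at $(DxD',DyD')$. The inner conjugations multiply $U_{12},U_{21},V_{12},V_{21}$ by $z^{-1},z,z',z'^{-1}$ respectively. Together with \eqref{DCov}, this shows that $\mathcal K_{\sigma\rho}(x,y)$ becomes
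\begin{equation*}
(zz')^{1+\sigma+\rho}\,\mathcal K_{\sigma\rho}(DxD',DyD').
\end{equation*}
In the coordinates \eqref{Coord}, the map $x\mapsto DxD'$ reads $(x_0,x_1,x_2)\mapsto(zz'x_0,zx_1,z'x_2)$, whence (3). $\hfill\blacksquare$

\subsection{Spectral projections on $GL(2)\times GL(2)$}
The operator $\Delta_x$ preserves the degree in each row and in each column of $x$. Fixing these degrees defines a finite-dimensional subspace of $\C[x_{ij},x_{11}^{-1}]$. Consequently, every element of $\mathcal P=\C[x_{ij},y_{ij},y_{11}^{-1}]$ is a finite sum of components lying in the joint generalized eigenspaces of $\mathcal N_x,\Delta_x,\mathcal N_y,\Delta_y$.

\begin{lem}\label{Proj}
Let $a,b,N\geq0$ and $N'<-b-1$ be integers. Let $\mathcal G\in\mathcal P$ be homogeneous of degree $N+2a$ in $x$ and $N'+2b$ in $y$. The component of $\mathcal G$ for the eigenvalues $\omega_N$ of $\Delta_x$ and $\omega_{N'}$ of $\Delta_y$ takes at $(I_2,I_2)$ the value
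\begin{equation*}
\sum_{h,h'\geq0}\ \sum_{i=0}^a\sum_{i'=0}^bw_N(i,h)\,w_{N'}(i',h')\,\bigl[x_0^{a-i}(x_1x_2)^{i+h}y_0^{b-i'}(y_1y_2)^{i'+h'}\bigr]\mathcal G,
\end{equation*}
where $\mathcal G$ is written in the coordinates \eqref{Coord}.
\end{lem}

{\it Proof}: The two variables can be treated one after the other. Extend the coordinates by $x_0=\det x/x_{11}^2$, $x_1=x_{21}/x_{11}$, $x_2=x_{12}/x_{11}$, and put $\mathsf m_{k,j,j'}=x_{11}^{N+2a}x_0^kx_1^jx_2^{j'}$. This is $(\det x)^k$ times a Laurent monomial not involving $x_{22}$, so \eqref{Delta} gives
\begin{equation}\label{Triang}
\Delta_x\mathsf m_{k,j,j'}=\omega_{N+2(a-k)}\,\mathsf m_{k,j,j'}+jj'\,\mathsf m_{k+1,j-1,j'-1}.
\end{equation}
At $x=I_2$ we have $x_{11}=x_0=1$ and $x_1=x_2=0$. Setting $i=a-k$ and $h=j-i$, we deduce that
\begin{equation*}
\bigl((\zeta-\Delta_x)^{-1}\mathsf m_{k,j,j'}\bigr)(I_2)=\delta_{jj'}\,(j!)^2\prod_{s=-h}^{i}\frac1{\zeta-\omega_{N+2s}}.
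\end{equation*}
We need the residue at $\zeta=\omega_N$. The difference $\omega_N-\omega_{N+2s}=-s(N+1+s)$ vanishes only for $s=0$ and $s=-N-1$. Suppose that $-N-1$ lies outside $[-h,i]$. Then the residue is $\delta_{jj'}w_N(i,h)$ if $i,h\geq0$, and it is zero otherwise.

For the variable $y$ this supposition always holds, since $i'\leq b<-N'-1$. For the variable $x$ it holds when $h\leq N$. The monomials with $h>N$ are those whose degree $k+j$ in the second row of $x$ exceeds $a+N$. Their sum is a polynomial in the entries of $x$, because $\mathcal G$ is. On polynomials of degree $N+2a$, the operator $\Delta_x$ is diagonalizable, and its eigenvectors for $\omega_N$ are the matrix coefficients of highest weight $(a+N,a)$. These have degree at most $a+N$ in each row. So the monomials with $h>N$ contribute zero in total, in agreement with the definition of $w_N$. $\hfill\blacksquare$

\subsection{End of the proof}
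Decompose $F_n(g,\cdot)$ into matrix coefficients of the $E_\tau$, and let $G_\tau(g)$ be the value at $Y=I_d$ of the term indexed by $\tau$. Only finitely many $G_\tau$ are nonzero, and $\mathscr IG_\tau\in\mathcal P$. By Lemma \ref{Dual} and Proposition \ref{Transform}(1),
\begin{equation}\label{Eigen}
Z_rG_\tau=(-1)^{r-1}\pp_r(\tau)\,G_\tau,\qquad Z^0_r\mathscr IG_\tau=(-1)^{r-1}\pp_r(\tau)\,\mathscr IG_\tau.
\end{equation}
Through \eqref{Roots}, a joint eigenvalue of $\mathcal N_x,\Delta_x,\mathcal N_y,\Delta_y$ is the same thing as two unordered pairs of numbers $\{\xi_1,\xi_2\}$, $\{\eta_1,\eta_2\}$. By \eqref{Eigen}, the corresponding component of $\mathscr IG_\tau$ is zero unless
\begin{equation}\label{Match}
\xi_1^r+\xi_2^r-\eta_1^r-\eta_2^r=(-1)^{r-1}\pp_r(\tau)\qquad\text{for all }r\geq1.
\end{equation}

Now fix $\tau=[\lambda,\mu]$ with $(\lambda,\mu)\in\mathcal H_n$. The sum defining $\pp_r(\tau)$ telescopes, and shows that \eqref{Match} is satisfied by
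\begin{equation}\label{Sol}
\eta_1=\tfrac12-\lambda_1\ <\ \xi_1=l(\lambda)-\tfrac12\ <\ \xi_2=d-l(\mu)+\tfrac12\ <\ \eta_2=d+\mu_1-\tfrac12.
\end{equation}
For any solution $\tilde\xi,\tilde\eta$ of \eqref{Match}, the multisets $\{\tilde\xi_1,\tilde\xi_2,\eta_1,\eta_2\}$ and $\{\xi_1,\xi_2,\tilde\eta_1,\tilde\eta_2\}$ have the same power sums, hence coincide. As the four numbers in \eqref{Sol} are distinct, the solution is unique. Moreover, \eqref{Sol} solves \eqref{Match} for no other highest weight, because the $\pp_r$ separate highest weights.

It follows that $\mathscr IG_\tau$ is exactly the component of $\mathscr IF_n(\cdot,I_d)=\sum_{\tau'}\mathscr IG_{\tau'}$ for the joint eigenvalue \eqref{Sol}. In the notation \eqref{Param}, this eigenvalue is
\begin{equation*}
\mathcal N_x=d-2-\lambda_1+\mu_1=N+2a,\quad\Delta_x=\omega_N,\quad\mathcal N_y=-d-2+\lambda_1-\mu_1=N'+2b,\quad\Delta_y=\omega_{N'}.
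\end{equation*}
By Lemma \ref{Ker}(1) and (2), the two degree conditions select the functions $\mathcal K_{\sigma\rho}$ with $\sigma-\rho=\lambda_1-\mu_1$. Since $N\geq0$ and $N'+b=-d-\mu_1-1$, Lemma \ref{Proj} applies to their parts of bidegree $(n,n)$ in $(A,B)$. By Lemma \ref{Ker}(3) and the relation $a+b+1=|\lambda|$, taking these parts means imposing $|\lambda|+h+h'+\sigma+\rho=n$. Thus $\mathscr IG_\tau(I_2,I_2)$ is the multiple sum in \eqref{Coeff}.

On the other hand, \eqref{Match} and \eqref{Sol} give $\pp_1(\tau)=0$ and
\begin{equation}\label{Cas}
\pp_2(\tau)=2(\omega_{N'}-\omega_N)=-\tfrac12(N+N'+2)(N-N')=2K_{\lambda,\mu}.
\end{equation}
Proposition \ref{Transform}(2), \eqref{Eigen} and \eqref{AtOne} then yield
\begin{equation*}
\mathscr IG_\tau(I_2,I_2)=K_{\lambda,\mu}^2\,G_\tau(1)=(-1)^{n-1}K_{\lambda,\mu}^2\,\varphi_\tau(I_d).
\end{equation*}
Hence $\varphi_\tau(I_d)=c_n^{\lambda,\mu}$, which proves \eqref{Formula}. Finally, the generator of $(Y_t)$ multiplies the matrix coefficients of $E_\tau$ by
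\begin{equation*}
-\frac1{2d}\sum_{i=1}^d\tau_i(\tau_i+d+1-2i)=-\frac{\pp_2(\tau)+d\,\pp_1(\tau)}{2d}=-\frac{K_{\lambda,\mu}}d.
\end{equation*}
This gives the last assertion of the theorem. $\hfill\blacksquare$

\section{Back to the Brownian motion}
\subsection{Sums and matrix moments: proof of Corollary \ref{Poly}}
We have $K_{\lambda,\mu}=k(d+l)$ with $k=|\lambda|$ and $|l|=|\lambda_1-l(\mu)|<k$. All the exponents in \eqref{Coeff} are less than $n$. We may thus evaluate \eqref{Kernel} in the ring of polynomials in $x_0,x_1,x_2,y_0,y_1,y_2$ modulo their $n$-th powers, which has dimension $n^6$. There $(M_x-I_d)^{3n}=0$, so that $M_x^{-1}$ and $(\det M_x)^{\pm1}=\exp(\pm\tr\log M_x)$ are given by series with at most $3n$ terms. The same holds for $M_y$. The form $\mathcal D$ is a signed sum of $24^2$ products of traces of words of length at most four. Hook Schur polynomials are obtained from the traces of powers through Newton's identities and the formula $s_{(b+1,1^a)}=\sum_{j=0}^a(-1)^js_{(b+1+j)}s_{(1^{a-j})}$. This proves the claim for $\E\tr[(AY_tBY_t^{\star})^n]$.

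This computation only divides by integers, so it can be run over $\C[z]/(z^{n+1})$. The claim for sums then follows from
\begin{equation*}
\tr[(A+YBY^{\star})^n]=[z^n]\sum_{j=0}^n(-1)^{n-j}\binom nj\tr\bigl[\bigl((I_d+zA)Y(I_d+zB)Y^{\star}\bigr)^j\bigr].
\end{equation*}
A Brownian motion started at $W\in\mathcal U(d)$ has at time $t$ the law of $Y_tW$. Put $B=WQ_pW^{\star}$, and let $\mathsf E_{ji}$ be a $d\times d$ matrix unit with $i,j\leq m$. Then
\begin{equation*}
\E[J_t^n]_{ij}=\frac1n\,[z]\;\E\tr\bigl[\bigl((P_m+z\mathsf E_{ji})Y_tBY_t^{\star}\bigr)^n\bigr],
\end{equation*}
which settles the last case. $\hfill\blacksquare$

\subsection{The case of two projections: proof of Corollary \ref{Jac}}
Take $A=P_m$ and $B=I_d-Q_p$. Then $AB=0$ and $\varphi(Y_t)=\tr[(I_m-J_t)^n]$. Since $\sA(I_{2d}-yR_y)=0$ and $(I_{2d}-R_xx)\sB=0$, the matrices $U(e)$ and $V(e)$ depend on $e$ only through
\begin{equation}\label{Symb}
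\sA\,e\begin{pmatrix}-A\\I_d\end{pmatrix}\in\mathrm{span}(I_d,A)\qquad\text{and}\qquad\begin{pmatrix}-B&I_d\end{pmatrix}e\,\sB\in\mathrm{span}(I_d,B)
\end{equation}
respectively, and they do so linearly. As $A^2=A$ and $B^2=B$, we get $U_{21}=-U_{22}$ and $V_{12}=-V_{22}$. So only $\mathcal K_{00}$ is nonzero, and only pairs with $\lambda=\mu$ contribute.

Suppose first that $x=\diag(1,x_0)$ and $y=\diag(1,y_0)$. Then $M_x=M_y=I_d$, and $\mathcal K_{00}=\mathcal D(T_1,\dots,T_4)$ with $(T_1,\dots,T_4)=(V_{22},U_{12}-U_{22},V_{22}-V_{21},U_{22})$. The matrix $\sum\theta_iT_i$ is a direct sum of the $2\times2$ blocks
\begin{equation*}
\theta_2e_{12}-\theta_3e_{21},\qquad\theta_4e_{12}-\theta_3\begin{pmatrix}-x_0&-x_0\\1&1\end{pmatrix},\qquad\theta_1e_{21}+\theta_2\begin{pmatrix}-y_0&1\\-y_0&1\end{pmatrix},
\end{equation*}
with multiplicities $p-m$, $m$ and $q$. By \eqref{DInt}, $\mathcal K_{00}=\int\exp((p-m)\ell_0+m\ell_1+q\ell_2)$, where
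\begin{align*}
\ell_0&=\theta_2\gamma_2-\theta_3\gamma_3+\theta_2\gamma_4\theta_3\gamma_1,\\
\ell_1&=\theta_4\gamma_2-\theta_3\bigl(\gamma_3+\gamma_4-x_0(\gamma_1+\gamma_2)\bigr)+\theta_4(\gamma_4-x_0\gamma_2)\theta_3(\gamma_1+\gamma_2),\\
\ell_2&=\theta_1\gamma_3+\theta_2\bigl(\gamma_2+\gamma_4-y_0(\gamma_1+\gamma_3)\bigr)-\theta_2(\gamma_4-y_0\gamma_3)\theta_1(\gamma_1+\gamma_3).
\end{align*}
We sort the contributions according to the quartic terms they use. Using none gives $m^2q^2(x_0-y_0)$. Using only the quartic term of $\ell_0$, of $\ell_1$ or of $\ell_2$ gives respectively
\begin{equation*}
mq(p-m),\qquad-mq\bigl(p-m+q(1+x_0+y_0)\bigr),\qquad-mq\bigl(p-m+m(1+x_0+y_0)\bigr).
\end{equation*}
Using those of both $\ell_1$ and $\ell_2$ gives $mq(x_0-y_0)$, and the other products vanish. The total is
\begin{equation}\label{Diag}
mq\bigl(-d+(m-1)(q-1)x_0-(m+1)(q+1)y_0\bigr).
\end{equation}

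For general $x,y$ as in \eqref{Coord}, put $\Lambda_s=\left(\begin{smallmatrix}1&0\\s&1+s\end{smallmatrix}\right)$. Then $\sA\Lambda_s=(I_d+sA)\sA$ and $\Lambda_s^T\sB=\sB(I_d+sB)$. Write $x=\Lambda_{x_1}\tilde x\Lambda_{x_2}^T$ with $\tilde x=\diag(1,\tilde x_0)$ and $\tilde x_0=x_0/[(1+x_1)(1+x_2)]$, and similarly for $y$. If tildes denote values at $(\tilde x,\tilde y)$, then
\begin{equation*}
U(e)=\Lambda_{x_2}^{-T}\,\tilde U(\Lambda_{x_1}^{-1}e\Lambda_{y_1})\,\Lambda_{y_1}^{-1},\qquad V(e)=\Lambda_{x_2}^{-T}\,\tilde V(\Lambda_{x_2}^Te\Lambda_{y_2}^{-T})\,\Lambda_{y_1}^{-1}.
\end{equation*}
The inner substitutions multiply the two matrices in \eqref{Symb} by $(I_d+x_1A)^{-1}(I_d+y_1(I_d-A))$ and by $(I_d+y_2B)^{-1}(I_d+x_2(I_d-B))$. On the two planes in \eqref{Symb}, these multiplications have determinants $(1+y_1)/(1+x_1)$ and $(1+x_2)/(1+y_2)$. By \eqref{DCov}, the outer factors contribute $(1+x_2)^{-2}(1+y_1)^{-2}$. Since $\det M_x=(1+x_1)^m(1+x_2)^q$, we obtain from \eqref{Diag} and Lemma \ref{Ker}(2)
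\begin{equation*}
\mathcal K_{00}=\mathcal G\cdot\bigl(-d+(m-1)(q-1)\tilde x_0-(m+1)(q+1)\tilde y_0\bigr),\qquad\mathcal G=mq\,\frac{x_{11}^{d-2}(1+x_1)^{m-1}(1+x_2)^{q-1}}{y_{11}^{d+2}(1+y_1)^{m+1}(1+y_2)^{q+1}}.
\end{equation*}

By \eqref{Triang}, this says that $\mathcal K_{00}=(\Delta_x-\Delta_y)\mathcal G$. We use this identity for fixed row and column degrees. The corresponding parts of $\mathcal G$ belong to $\mathcal P$, because $m+q\leq d$. On them $\Delta_x$ is diagonalizable, and so is $\Delta_y$ since the numbers $\omega_{-d-2-2k}$, $k\geq0$, are distinct. By \eqref{Cas}, the component of $\mathcal K_{00}$ for $(\omega_N,\omega_{N'})$ is therefore $-K_{\lambda,\lambda}$ times that of $\mathcal G$. As $\mathcal G$ involves neither $x_0$ nor $y_0$, only the terms $i=a$, $i'=b$ remain in Lemma \ref{Proj}, and
\begin{equation*}
c_n^{\lambda,\lambda}=\frac{(-1)^nmq}{K_{\lambda,\lambda}}\sum_{h+h'=n-1-a-b}w_N(a,h)\,w_{N'}(b,h')\binom{m-1}{a+h}\binom{q-1}{a+h}\binom{-m-1}{b+h'}\binom{-q-1}{b+h'}.
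\end{equation*}
Here $N=d-2a-2$, $N'=-d-2b-2$ and $K_{\lambda,\lambda}=(a+b+1)(d+b-a)$. The nonzero terms have $a+h<m\wedge q$, which implies $2l(\lambda)\leq d$ and $h\leq N$. Inserting the definition of the weights gives the corollary. $\hfill\blacksquare$

\begin{thebibliography}{99}
\bibitem{BGL} F. Benaych-Georges, T. L\'evy. A continuous semigroup of notions of independence between the classical and the free one. {\it Ann. Probab.} 39 (2011), 904--938.
\bibitem{BR} A. Berele, A. Regev. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. {\it Adv. Math.} 64 (1987), 118--175.
\bibitem{Ber} F. A. Berezin. {\it Introduction to Superanalysis}. Reidel, Dordrecht, 1987.
\bibitem{CS} B. Collins, P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. {\it Comm. Math. Phys.} 264 (2006), 773--795.
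\bibitem{CFZ} J. B. Conrey, D. W. Farmer, M. R. Zirnbauer. Howe pairs, supersymmetry, and ratios of random characteristic polynomials for the unitary groups $U(N)$. arXiv:math-ph/0511024.
\bibitem{Dah} A. Dahlqvist. Integration formulas for Brownian motion on classical compact Lie groups. arXiv:1212.5107.
\bibitem{DD} L. Deleaval, N. Demni. Moments of the Hermitian matrix Jacobi process. {\it J. Theoret. Probab.} 31 (2018), 1759--1778. arXiv:1703.08435.
\bibitem{DH} N. Demni, T. Hamdi. Moments of the free Jacobi process: a matrix approach. arXiv:2404.11708.
\bibitem{DHS} N. Demni, T. Hamdi, A. Souissi. The Hermitian Jacobi process: simplified formula for the moments and application to optical fibers MIMO channels. arXiv:2006.11187.
\bibitem{Dou} Y. Doumerc. {\it Matrices al\'eatoires, processus stochastiques et groupes de r\'eflexions}. Ph.D. thesis, Universit\'e Paul Sabatier, 2005.
\bibitem{Gor} M. Gorelik. On the ghost centre of Lie superalgebras. {\it Ann. Inst. Fourier} 50 (2000), 1745--1764.
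\bibitem{Howe} R. Howe. Remarks on classical invariant theory. {\it Trans. Amer. Math. Soc.} 313 (1989), 539--570.
\bibitem{IO} V. Ivanov, G. Olshanski. Kerov's central limit theorem for the Plancherel measure on Young diagrams. In {\it Symmetric Functions 2001: Surveys of Developments and Perspectives}, Kluwer, 2002, 93--151.
\bibitem{Kac} V. G. Kac. Characters of typical representations of classical Lie superalgebras. {\it Comm. Algebra} 5 (1977), 889--897.
\bibitem{KO} S. Kerov, G. Olshanski. Polynomial functions on the set of Young diagrams. {\it C. R. Acad. Sci. Paris S\'er. I} 319 (1994), 121--126.
\bibitem{MD} I. G. Macdonald. {\it Symmetric Functions and Hall Polynomials}. Second edition, Oxford University Press, 1995.
\bibitem{OO} A. Okounkov, G. Olshanski. Shifted Schur functions. {\it St. Petersburg Math. J.} 9 (1998), 239--300.
\bibitem{Ser} A. N. Sergeev. The tensor algebra of the identity representation as a module over the Lie superalgebras $\mathfrak{gl}(n,m)$ and $Q(n)$. {\it Math. USSR Sb.} 51 (1985), 419--427.
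\bibitem{VW} S. Vardhan, J. Wang. Free mutual information and higher-point OTOCs. arXiv:2509.13406.
\bibitem{Voi} D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory VI: liberation and mutual free information. {\it Adv. Math.} 146 (1999), 101--166.
\end{thebibliography}

\end{document}
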